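# Exactly decentralized feedback-Nash policies in differential graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the formation game of Kamalapurkar, Klotz, Walters, and Dixon, the policy of each agent is a function of the errors of all its extended neighbors. This paper asks which agents can do without that information. The agents are analytic and fully actuated, and necessity is tested on smooth, locally stabilizing equilibria with the leader at rest. A linear agent needs none of these errors. For almost all control weights, on every graph with a spanning tree rooted at the leader, a nonlinear agent needs all of them. For arbitrary weights, an agent with one neighbor needs either all or none, and the latter is equivalent to a symmetry. Among scalar agents that have one neighbor or lie on no directed cycle, the nonlinear exceptions are determined completely. They have one neighbor and belong to a single explicit family, with an exponential input gain and a hyperbolic cosine cost. This family and a three-state vehicle with quadratic cost yield closed-form global equilibria on directed trees, for every bounded leader trajectory.

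## I. Introduction

Differential graphical games [2] assign a local cost to each agent in a network. A local cost does not guarantee a local equilibrium policy, since an agent may profit from predicting its neighbors, whose motion depends on agents farther away.

For linear agents, distributed Nash equilibria are obtained in [3], [4] through the design of the costs. A modified cost with time-varying weights is used in [5] for Lipschitz nonlinear agents. Conditions under which distant players have little influence in stochastic network games are given in [6]. These results provide sufficient conditions for exact or approximate locality. They do not determine which agents have an exactly local equilibrium policy.

For heterogeneous nonlinear agents, a game based on *relative control errors* is introduced in [1]. The interdependence of the error trajectories is used there to conclude that each value function depends on all the extended neighbors, and decentralization is left open. That argument shows which information may be needed, but not that it is needed. Relative control errors contain a feedforward term that can cancel the influence of the network. The question studied here is when the cancellation is exact.

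The main contribution is a classification for analytic, fully actuated agents. For smooth stabilizing equilibria with the leader at rest, the following results are established.

1. An agent with one neighbor can ignore one extended neighbor only if it can ignore all of them. This happens precisely when its set-point value function is invariant under its input vector fields (Theorem 1).
2. For almost all control weights, only linear agents can ignore an extended neighbor, whether or not the graph has cycles (Theorem 2).
3. Among scalar agents that have one neighbor or lie on no directed cycle, there is exactly one family of nonlinear exceptions (Theorem 3).

Theorem 4 gives global equilibria in closed form on acyclic graphs with a moving leader. These provide known ideal policies against which learning methods can be tested, a comparison that was unavailable in [1].

The analysis uses the power series method of Al'brekht and Lukes [7], [8] and the classical cheap-control limit. To leading order, the symmetry in Theorem 1 is the Killing field condition that Manchester and Slotine use as part of a sufficient condition for tracking [9]. Symmetry is also used to reduce optimal tracking problems in [10]. Here it is shown to be forced by the information structure.

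## II. Notation

Gradients are row vectors, $\|v\|_R^2\triangleq v^TRv$, and $W^+$ is the Moore–Penrose inverse of $W$. Functions of the network state are expanded in formal Taylor series in the error vectors $e_1,\dots,e_N$, with coefficients that depend on a base point. The part of degree $d$ is denoted by $[\cdot]_d$. A term has *type* $e_i^ae_l^b$ if it has degree $a$ in $e_i$, degree $b$ in $e_l$, and degree zero in the other errors.

## III. Graph Theory Preliminaries

The agents are numbered $1,\dots,N$ and the leader is node $0$. The weights satisfy $a_{ij}\ge0$, $a_{ii}=0$, and $\sum_{j=0}^Na_{ij}=1$. A node $j$, possibly the leader, is a *neighbor* of $i$ if $a_{ij}>0$. Every agent is assumed to be reachable from the leader. The set $\mathcal S_{-i}$ of *extended neighbors* consists of the agents $l\ne i$ with a directed path to $i$, and $\mathcal S_i\triangleq\mathcal S_{-i}\cup\{i\}$.

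Let $\mathcal A\triangleq[a_{ij}]_{i,j\ge1}$ and $\Gamma\triangleq(I-\mathcal A)^{-1}=\sum_{k\ge0}\mathcal A^k$, and set $\Gamma_{0k}\triangleq0$. Then $\Gamma_{il}>0$ if and only if $l\in\mathcal S_i$. For a fixed agent $i$, define

$$\bar\Gamma_k\triangleq\sum_ja_{ij}\Gamma_{jk},\qquad C_{kk'}\triangleq\sum_ja_{ij}(\Gamma_{jk}-\bar\Gamma_k)(\Gamma_{jk'}-\bar\Gamma_{k'}).$$

Note that $\bar\Gamma_l=\Gamma_{il}$ for $l\ne i$, and that $C_{ll}=0$ implies $C_{lk}=0$ for all $k$.

## IV. Problem Formulation

### A. The formation game

The agents obey $\dot x_i=f_i(x_i)+g_i(x_i)u_i$ in $\mathbb R^n$, and the leader obeys $\dot x_0=f_0(x_0)$ with $f_0$ locally Lipschitz. The constant formation offsets are absorbed into $f_i$ and $g_i$ by translating each $x_i$. The neighborhood errors are then

$$e_i\triangleq x_i-y_i,\qquad y_i\triangleq\sum_ja_{ij}x_j,$$

so that $x_j=x_0+\sum_k\Gamma_{jk}e_k$. In terms of the inverse dynamics $\phi_i(x,v)\triangleq g_i(x)^{-1}(v-f_i(x))$, the relative control errors of [1] are

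$$\mu_i=\phi_i(x_i,\dot x_i)-\sum_ja_{ij}\phi_i(x_j,\dot x_j).\tag{1}$$

Agent $i$ selects $\mu_i$ to minimize $J_i\triangleq\int_0^\infty\big(Q_i(e_i)+\|\mu_i\|_{R_i}^2\big)dt$, where $R_i>0$.

**Assumption 1.** The functions $f_i$, $g_i$, and $Q_i$ are real analytic on $\mathbb R^n$. The matrices $g_i(x)$ are square and invertible. The functions $Q_i$ are positive definite, and $Q_i(e)=e^Tq_ie+O(\|e\|^3)$ with $q_i>0$.

An agent is called *linear* if $f_i$ is affine and $g_i$ is constant. Its cost need not be quadratic.

At the formation $e=0$, the coefficient matrix of the velocities in (1) is $\operatorname{diag}(g_i^{-1})((I-\mathcal A)\otimes I_n)$, which is invertible. Hence, near the formation, the velocities are affine functions of $\mu_1,\dots,\mu_N$. Let $\partial_i$ denote differentiation with respect to $\mu_i$, with the state and the other $\mu_j$ fixed. The Hamilton–Jacobi (HJ) equations and stationarity conditions of [1] are

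$$\dot V_i^*+Q_i(e_i)+\|\mu_i^*\|_{R_i}^2=0,\qquad \partial_i\dot V_i^*+2\mu_i^{*T}R_i=0,\tag{2}$$

where $V_i^*\geq 0$ and $\mu_i^*$ are functions of $\mathcal E_i\triangleq(e_{\mathcal S_i},x_i)$.

**Assumption 2.** The leader is at rest, i.e., $f_0=0$. For some nonempty open set $\Omega\subset\mathbb R^n$, the functions $V_i^*$ and $\mu_i^*$ are $C^\infty$ solutions of (2) near $\{e=0,\ x_0\in\Omega\}$ and vanish on that set. The linearized closed-loop error dynamics are Hurwitz for each $x_0\in\Omega$.

As in [1], existence of the equilibrium is a hypothesis, although more smoothness is required here. On acyclic graphs, existence follows by applying the local regulator theory of [8], [11] to one agent at a time.

**Definition 1.** Agent $i$ *ignores* $l\in\mathcal S_{-i}$ if $\mu_i^*(\mathcal E_i)$ or $V_i^*(\mathcal E_i)$ is independent of $e_l$ near some point of the formation. Otherwise, agent $i$ *needs* $l$.

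If $\mu_i^*$ depends only on $(e_i,x_i)$, then by (1) the input $u_i$ can be computed from $x_i$ and the states and velocities of the immediate neighbors.

### B. The set-point problem

Fix an agent $i$. Its index is suppressed where no confusion can arise, and in particular $x\triangleq x_i$ and $y\triangleq y_i$. If all its neighbors were held at $y$, the HJ equation of the agent would be

$$\nabla_xU\,\big(f(x)+g(x)\phi(y,0)\big)-\|\mu^\circ\|_R^2+Q(x-y)=0,\qquad \mu^\circ\triangleq-\tfrac12R^{-1}g(x)^T\nabla_xU^T.\tag{3}$$

An analytic regulator problem with a stabilizable linearization and a cost with positive definite Hessian has a unique local analytic solution with positive definite quadratic part [8]. Its gradient describes the stable manifold of a hyperbolic Hamiltonian equilibrium [11], so the solution depends analytically on parameters. Thus $U$ is analytic near the diagonal $x=y$, and $U=e_i^TP(y)e_i+O(\|e_i\|^3)$, where $P>0$ solves

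$$PA^0+A^{0T}P-PgR^{-1}g^TP+q=0.\tag{4}$$

Here $A^0(y)$ is the Jacobian of $x\mapsto f(x)+g(x)\phi(y,0)$ at $y$. The matrix $A_i\triangleq A^0-gR^{-1}g^TP$ is Hurwitz. Both $P$ and $A_i$ are analytic in $(y,R)$.

The game differs from the set-point problem through the two quantities

$$\Xi\triangleq\nabla_xU\,g(x)g(y)^{-1}+\nabla_yU,\qquad D\triangleq\sum_ja_{ij}\phi(x_j,\dot x_j)-\phi(y,\dot y).$$

The first is $O(\|e_i\|^2)$. The second is of second order in the differences $x_j-y$ and $\dot x_j-\dot y$, and it vanishes if there is only one neighbor. By (1),

$$\dot e_i=f(x)+g(x)\big(\phi(y,0)+\mu_i+D\big)+\big(g(x)g(y)^{-1}-I\big)\dot y.\tag{5}$$

Using (3) and completing the square gives, along every trajectory and for every leader,

$$\dot U+Q(e_i)+\|\mu_i\|_R^2=\|\mu_i-\mu^\circ\|_R^2+\Xi\dot y-2\mu^{\circ T}RD.\tag{6}$$

**Definition 2.** An agent is *symmetric* if $\Xi\equiv0$ near the diagonal. Equivalently, for each constant $v$, the function $U(x,y)$ is unchanged when $x$ and $y$ both flow along the vector field $g(\cdot)v$.

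Symmetry depends only on $(f,g,Q,R)$. A linear agent is symmetric, since $U$ depends only on $x-y$. It also has $D=0$, since $\phi$ is affine.

### C. Quadratic terms of the value function

Let $Z\triangleq V_i^*-U$. Combining (2) and (6) gives

$$\dot Z+\|\mu_i^*-\mu^\circ\|_R^2+\Xi\dot y-2\mu^{\circ T}RD=0,\tag{7}$$

$$2(\mu_i^*-\mu^\circ)^TR=-\partial_i\dot Z-\Xi\,\partial_i\dot y+2\mu^{\circ T}R\,\partial_iD.\tag{8}$$

**Lemma 1.** Provided Assumptions 1 and 2 hold, every agent satisfies $Z=O(\|e\|^3)$, $\mu_i^*-\mu^\circ=O(\|e\|^2)$, and $\dot e_i=A_ie_i+O(\|e\|^2)$.

*Proof:* Fix $x_0$, and let $e^TW_ie$ be the quadratic part of $V_i^*-U_i$. The velocities are of first order in $(e,\mu)$, so (5) linearizes to $\dot e_i=A_i^0e_i+g_i\mu_i$. Let $B_i$ be the block column with $g_i(x_0)$ in position $i$ and zeros elsewhere. Set $G_i\triangleq B_iR_i^{-1}B_i^T$ and $A\triangleq\operatorname{diag}(A_i)$.

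By (8), $[\mu_i^*-\mu_i^\circ]_1=-R_i^{-1}B_i^TW_ie$. The closed-loop matrix is therefore $H=A-\sum_iG_iW_i$, and (7) yields

$$W_iH+H^TW_i+W_iG_iW_i=0.\tag{9}$$

Since $H$ is Hurwitz, $W_i\ge0$. Let $W\triangleq\sum_iW_i$. By (9), $\ker W=\bigcap_i\ker W_i$ is invariant under $H$. It is also invariant under $A$, which agrees with $H$ there.

Let $\tau\triangleq\sum_i\operatorname{tr}(G_iW_i)\ge0$. Sum (9) over $i$, multiply by $W^+$, and take the trace. Since $0\le W_i\le W$ implies $W_iW^+W_i\le W_i$ and $W_iW^+W=W_i$,

$$0\le2\operatorname{tr}(W^+WH)+\tau=2\operatorname{tr}(W^+WA)-\tau.$$

The number $\operatorname{tr}(W^+WA)$ is the trace of the Hurwitz map that $A$ induces on $\mathbb R^{nN}/\ker W$. It is negative unless $W=0$. Hence every $W_i$ vanishes. ∎

From here on, series are taken in the coordinates $(e_{\mathcal S_i},y)$, with $y$ as the base point. Since $x_i=y+e_i$, independence of $e_l$ has the same meaning as in Definition 1. By Lemma 1, $[\dot y]_1=\sum_k\bar\Gamma_kA_ke_k$, and differentiation along the equilibrium flow acts on terms of lowest degree as

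$$\mathcal Tp\triangleq\sum_k\nabla_{e_k}p\;A_k(y)e_k.$$

The operator $\mathcal T$ preserves types. It is injective in each positive degree, because a polynomial that is constant along a stable linear flow is constant.

## V. Decentralization and Symmetry

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) Suppose that agent $i$ has one neighbor or lies on no directed cycle. If it ignores at least one extended neighbor, then it is symmetric.

(b) Suppose that agent $i$ is linear, or that it is symmetric and has one neighbor. Then $V_i^*=U$ and $\mu_i^*=\mu^\circ$ near the formation, so it ignores every extended neighbor.

*Proof:* (a) The term $D$ is first removed by working modulo an ideal $\mathcal I$ of formal series. If there is one neighbor, then $D=0$, and $\mathcal I\triangleq\{0\}$.

If $i$ lies on no cycle, let $w\triangleq e_{\mathcal S_{-i}}$, and let $\mathcal I$ consist of the series whose terms all have degree at least two in $w$. In this case $\dot w$, $\dot y$, and $D$ depend only on $(w,y)$, vanish at $w=0$, and are unaffected by $\mu_i$. Therefore $D\in\mathcal I$, $\partial_iD=0$, and the operations $p\mapsto\dot p$ and $p\mapsto\partial_i\dot p$ preserve $\mathcal I$.

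In both cases, (7) and (8) hold modulo $\mathcal I$ without the terms containing $D$. Suppose that $\Xi\not\equiv0$, and let $m\ge2$ be the first degree for which $[\Xi]_m$ is not identically zero in $y$. By analyticity, $[\Xi]_m\ne0$ for a dense set of $y$.

Discard the terms of $Z$ that belong to $\mathcal I$, and let $d\in\{3,4,\dots,\infty\}$ be the lowest remaining degree. By (8), $\|\mu_i^*-\mu^\circ\|_R^2$ has order at least $2\min(d-1,m)$ modulo $\mathcal I$. This number exceeds $\min(d,m+1)$. If $d\le m$, then (7) gives $\mathcal T[Z]_d=0$, which is impossible. Hence $d\ge m+1$, and modulo $\mathcal I$,

$$\mathcal T[Z]_{m+1}=-[\Xi]_m\sum_k\bar\Gamma_kA_ke_k.$$

For each $l\in\mathcal S_{-i}$, the right side contains the term $-\Gamma_{il}[\Xi]_mA_le_l$. This term has type $e_i^me_l$, is nonzero for a dense set of $y$, and lies outside $\mathcal I$. Thus $V_i^*$ contains a nonzero term of this type.

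In degree $m$, the right side of (8) is $-\nabla_{e_i}[Z]_{m+1}\,g(y)$ plus a term of type $e_i^m$, modulo $\mathcal I$. Thus $\mu_i^*$ contains a nonzero term of type $e_i^{m-1}e_l$. Agent $i$ therefore needs every $l\in\mathcal S_{-i}$.

(b) Here $\Xi=0$ and $D=0$. Let agent $i$ use $\frac12(\mu_i^*+\mu^\circ)$ while the others use their equilibrium policies. By (7) and (8), the derivative of $Z$ along this flow is

$$-\|\mu_i^*-\mu^\circ\|_R^2-\tfrac12\,\partial_i\dot Z\,(\mu_i^*-\mu^\circ)=0.$$

By Lemma 1, the flow has the Hurwitz linearization $A$. It therefore converges locally to the formation, where $Z=0$. Hence $Z=0$ near the formation, and (8) gives $\mu_i^*=\mu^\circ$. ∎

On a directed tree, Theorem 1 rules out intermediate communication ranges. If the policy uses only the states within some number of hops, and the leader is farther away, then one hop suffices.

An agent covered by part (b) keeps its policy when the leader moves. Consider any trajectory in the domain of $U$ with $y$ bounded and $\liminf_{t\to\infty}\|e_i\|=0$. Whatever the leader and the other agents do, (6) gives

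$$J_i=U(x(0),y(0))+\int_0^\infty\|\mu_i-\mu^\circ\|_R^2\,dt.\tag{10}$$

Part (a), however, requires some restriction on the leader. Consider the scalar chain $0\to1\to2$ with $\dot x_0=-x_0$, where agent 1 is an integrator with cost $e_1^2+\mu_1^2$. Then $\dot x_1=-x_1$, so agent 2 has no use for $e_1$ regardless of its own model.

## VI. Generic Control Weights

The next result applies to every agent, including agents on cycles.

**Theorem 2.** Fix $f_i$, $g_i$, and $Q_i$ satisfying Assumption 1. There is a Lebesgue null set of weights $(R_1,\dots,R_N)$ outside of which the following holds. On every graph as in Section III, and for every equilibrium satisfying Assumption 2, each nonlinear agent needs all its extended neighbors. For a nonlinear agent with constant $g_i$, no weights have to be excluded.

*Proof:* Suppose that agent $i$ ignores $l$. The cubic part of (7) is

$$\mathcal T[Z]_3+[\Xi]_2\sum_k\bar\Gamma_kA_ke_k+2e_i^TPg\,[D]_2=0,\tag{11}$$

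where, with the derivatives of $\phi$ evaluated at $(y,0)$,

$$[D]_2=\sum_{k,k'}C_{kk'}\Big(\tfrac12\phi_{xx}(e_k,e_{k'})+\phi_{xv}(e_k,A_{k'}e_{k'})\Big).\tag{12}$$

The polynomial $[Z]_3$ has no term of type $e_ie_l^2$, and if $C_{ll}=0$, it has no term of type $e_i^2e_l$. This is immediate when $V_i^*$ is independent of $e_l$. When $\mu_i^*$ is independent of $e_l$, it follows from the quadratic part of (8). Indeed, the term containing $\Xi$ has type $e_i^2$. The term containing $\partial_iD$ is bilinear in $e_i$ and the differences $x_j-y$, and these differences do not involve $e_l$ if $C_{ll}=0$.

Consequently, (11) gives

$$\tfrac12\phi_{xx}(v,v)+\phi_{xv}(v,A_lv)=0\quad\text{for all }v,\qquad\text{if }C_{ll}>0,\tag{13}$$

$$[\Xi]_2=0,\qquad\text{if }C_{ll}=0.\tag{14}$$

By analyticity, the relevant identity holds for all $y\in\mathbb R^n$. For $X\triangleq g(\cdot)v$ with $v$ constant,

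$$[\Xi]_2X(y)=e_i^T\big((X\cdot\nabla)P+P\nabla X+\nabla X^TP\big)e_i.$$

Thus (14) states that the flow of every such $X$ preserves the Riemannian metric $P$.

First let $g$ be constant. Then (13) gives $\phi_{xx}=0$, so $f$ is affine. If (14) holds instead, then $P$ is constant, and (4) shows that $P\nabla f+\nabla f^TP$ is constant. The array $\partial^2(Pf)_a/\partial x_b\partial x_c$ is then skew in $(a,b)$ and symmetric in $(b,c)$, so it vanishes. Again $f$ is affine. This proves the last assertion of the theorem.

For general $g$, identity (13) is analytic in $R_l$, identity (14) is analytic in $R_i$, and neither involves the graph. Each identity therefore holds either for a null set of weights or for all weights. It remains to show that the second alternative forces $g$ to be constant.

Replace the weight $R$ of an agent by $\varepsilon^2R$. Then $P/\varepsilon$ solves (4) with $A^0$ replaced by $\varepsilon A^0$. As $\varepsilon\to0$,

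$$P/\varepsilon\to h\triangleq q^{1/2}\big(q^{-1/2}g^{-T}Rg^{-1}q^{-1/2}\big)^{1/2}q^{1/2},$$

and $\varepsilon$ times the closed-loop matrix tends to $-h^{-1}q$. For fixed $y$, the matrix $h$ ranges over all positive definite matrices as $R$ does.

If (13) holds for all $R_l$, then $\phi_{xv}(v,h^{-1}q_lv)=0$ for all $h>0$. For $v\ne0$, the vectors $h^{-1}q_lv$ span $\mathbb R^n$. Hence $\phi_{xv}=0$, and $g$ is constant.

If (14) holds for all $R_i$, then every flow of the form $X=g(\cdot)v$ preserves each metric $h$ and their pointwise limits. Letting $R_i\to cc^T$ with $c\ne0$ shows that these flows preserve

$$\alpha^T\alpha/\rho,\qquad\text{where }\alpha\triangleq c^Tg^{-1},\quad\rho\triangleq(\alpha q^{-1}\alpha^T)^{1/2}.$$

The value of this tensor on $(X,X)$ is $(c^Tv)^2/\rho$, and it is constant along the flow of $X$. Hence $\nabla\rho\,gv=0$ whenever $c^Tv\ne0$, so $\rho$ is constant.

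It follows that the flows preserve the one-form $\alpha$. Since $\alpha X$ is constant, Cartan's formula gives $d\alpha=0$. As $c$ is arbitrary, $g^{-1}=\nabla\Phi$ for some map $\Phi$, and $\nabla\Phi\,q^{-1}\nabla\Phi^T$ is constant. Thus $\Phi$ is a local isometry between Euclidean spaces. It is therefore affine, and $g$ is constant. ∎

## VII. Classification of Scalar Agents

A scalar agent is called *exponential* if

$$g(x)=b\exp(-\gamma x),\qquad f=\frac K{2\gamma}+cg+\frac{q\,g^2}{2\gamma KR},\qquad Q(e)=\frac{2q}{\gamma^2}\big(\cosh(\gamma e)-1\big),\tag{15}$$

for some $b\ne0$, $\gamma\ne0$, $K>0$, and $c\in\mathbb R$. The family is invariant under translation of $x$, so membership does not depend on the formation offsets.

For such an agent, let $\delta\triangleq\big(1/g(x)-1/g(y)\big)/\gamma$. Then

$$\frac{f(x)}{g(x)}-\frac{f(y)}{g(y)}=\Big(\frac K2-\frac{q\,g(x)g(y)}{2KR}\Big)\delta,\qquad Q(x-y)=q\,g(x)g(y)\,\delta^2.$$

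Substitution shows that (3) is solved on all of $\mathbb R^2$ by

$$U=KR\,\delta^2,\qquad\mu^\circ=-K\delta,\tag{16}$$

and that $\Xi=0$. Hence exponential agents are symmetric.

**Theorem 3.** Let Assumptions 1 and 2 hold with $n=1$. Suppose that $\mathcal S_{-i}\neq\emptyset$, and that agent $i$ has one neighbor or lies on no directed cycle. The following statements are equivalent.

(i) Agent $i$ ignores at least one extended neighbor.

(ii) The policy and the value function of agent $i$ depend only on $(e_i,x_i)$ near the formation.

(iii) Agent $i$ is linear, or it is exponential and has exactly one neighbor.

*Proof:* Theorem 1(b) gives (iii)⇒(ii), and (ii)⇒(i) is clear. Assume (i), so that the agent is symmetric by Theorem 1(a). Scale the cost and the input so that $q=R=1$ and $g>0$.

*Step 1: A symmetric scalar agent is linear or exponential.* Let $\Phi'=1/g$, $\xi\triangleq\Phi(x)$, $\zeta\triangleq\Phi(y)$, and $\delta\triangleq\xi-\zeta$. Write $e\triangleq x-y$ and $F(\xi)\triangleq f(x)/g(x)$.

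Near a point of the diagonal, symmetry means that $U$ depends only on $\delta$. Thus $\mu^\circ=-K\kappa(\delta)$, where $K>0$, $\kappa$ is analytic, $\kappa(0)=0$, and $\kappa'(0)=1$. Equation (3) becomes

$$\frac{Q(e)}{\kappa(\delta)}-K^2\kappa(\delta)=-2K\big(F(\xi)-F(\zeta)\big).\tag{17}$$

Dividing by $\delta$ and letting $\delta\to0$ gives

$$2KF'(\xi)=K^2-g(x)^2.\tag{18}$$

If $g$ is constant, then (18) shows that the agent is linear. Suppose that $g$ is not constant.

Differentiate (17) with respect to $\xi$ and with respect to $\zeta$, and use (18). The two resulting equations state that $s_1\triangleq g(x)$ and $s_2\triangleq g(y)$ are roots of $s^2-\Sigma s+\Pi=0$, where

$$\Sigma(e,\delta)\triangleq\frac{Q'}\kappa,\qquad\Pi(e,\delta)\triangleq\frac{Q\kappa'}{\kappa^2}+K^2(\kappa'-1).$$

On the dense open set where $s_1\ne s_2$, it follows that $s_1+s_2=\Sigma$ and $s_1s_2=\Pi$. On the same set, $(\xi,\zeta)\mapsto(e,\delta)$ is a local diffeomorphism, since its Jacobian determinant is $s_2-s_1$.

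Apply $\partial_\xi=s_1\partial_e+\partial_\delta$ to the equation for $s_2$. Since $\partial_\xi s_2=0$ and $\Sigma_\delta=-\Pi_e$, the result is $\Sigma\Pi_e-\Pi\Sigma_e+\Pi_\delta=0$. Multiplication by $\kappa^3$ gives

$$\kappa'(Q'^2-QQ'')+(\kappa\kappa''-2\kappa'^2)Q+K^2\kappa^2\big(\kappa\kappa''-(\kappa'-1)Q''\big)=0.\tag{19}$$

By analyticity, (19) holds for independent $e$ and $\delta$ near zero. Setting $\delta=0$, and separately $e=0$, yields

$$Q'^2-QQ''=2Q,\qquad\kappa\kappa''=2(\kappa'-1).\tag{20}$$

With these identities, (19) reduces to

$$(\kappa'-1)\big(2(\kappa'-1)Q+K^2\kappa^2(Q''-2)\big)=0.$$

Fixing $e\ne0$ shows that $\kappa'-1=c_0\kappa^2$ for a constant $c_0$, possibly zero. Differentiation gives $\kappa\kappa''=2\kappa'(\kappa'-1)$. Comparison with (20) gives $(\kappa'-1)^2=0$, so $\kappa(\delta)=\delta$.

The first identity in (20) implies that $(Q'^2-4Q)/Q^2$ has zero derivative. Hence $Q'^2=4Q+\Lambda Q^2$ for a constant $\Lambda$, and

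$$\big(g(x)-g(y)\big)^2=\Sigma^2-4\Pi=\Lambda Q(e)^2/\delta^2.$$

Thus $\Lambda=\gamma^2>0$. Dividing by $e^2$ and letting $x\to y$ gives $g'^2=\gamma^2g^2$, so $g=b\exp(-\gamma x)$ for a suitable sign of $\gamma$. Integration of $Q''=2+\gamma^2Q$ and of (18) gives the remaining formulas in (15). They extend to $\mathbb R$ by analyticity.

*Step 2: An exponential agent with several neighbors cannot satisfy (i).* By hypothesis, such an agent lies on no cycle. After an affine change of the common state axis and a rescaling of the cost and input, let $\gamma=b=q=R=1$. Take $\xi=\exp x$ and $\zeta=\exp y$. Then $\dot\delta=-\beta+(\mu_i-\mu^\circ)+D$, where

$$\beta\triangleq\frac{K\delta}2+\frac\delta{2K\xi\zeta}=\frac{K\delta(\delta+r)}{2(\delta+\zeta)},\qquad r\triangleq\zeta+\frac1{K^2\zeta}.\tag{21}$$

Use the coordinates $(\delta,\zeta,w)$, with $w=e_{\mathcal S_{-i}}$. Equation (8) gives $\mu_i^*-\mu^\circ=-\frac12Z_\delta$, and (7) becomes

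$$-\beta Z_\delta-\tfrac14Z_\delta^2+(2K\delta+Z_\delta)D+Z_\zeta\dot\zeta+Z_w\dot w=0.\tag{22}$$

Write $Z=\sum_\nu Z^\nu w^\nu$, where each $Z^\nu$ is a formal series in $\delta$ with coefficients smooth in $\zeta$. Since $\Xi=0$, the lowest-degree argument in Theorem 1(a) shows that $Z\in\mathcal I$. Hence only multi-indices with $|\nu|\ge2$ occur.

Suppose that the agent ignores $l$. Then $Z^\nu$ is independent of $\delta$ whenever $w^\nu$ contains $e_l$. For $|\nu|=2$, take the coefficient of $w^\nu e_l$ in (22), modulo the span of $1$ and $\delta$. The terms contribute as follows.

- The term $\beta Z_\delta$ contributes nothing, and $2K\delta D$ contributes a multiple of $\delta$.
- The terms $Z_\delta^2$ and $Z_\delta D$ have order at least four in $w$.
- The term $Z_\zeta\dot\zeta$ contributes $\zeta\Gamma_{il}A_l\,\partial_\zeta Z^\nu$.
- The linear part of $\dot w$ is diagonal, so $Z_w\dot w$ contributes only a linear combination of the $Z^{\nu'}$ with $|\nu'|=2$.

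Since $\zeta\Gamma_{il}A_l\ne0$,

$$\partial_\zeta Z^\nu\equiv\sum_{|\nu'|=2}M_{\nu\nu'}(\zeta)Z^{\nu'}\pmod{\operatorname{span}\{1,\delta\}}$$

for smooth functions $M_{\nu\nu'}$. Solving this linear system coefficient by coefficient shows that the series $Z^\nu(\cdot,\zeta)$ with $|\nu|=2$ stay in one finite-dimensional space as $\zeta$ ranges over an interval.

This conclusion is contradicted by their radii of convergence. Distinct neighbors have distinct rows $(\Gamma_{jk})_k$, so $C_{pp}>0$ for some $p$, and $p\in\mathcal S_{-i}$ because $i$ lies on no cycle. Let $\lambda\triangleq-A_p>0$. Since

$$\phi_{xx}=-\frac{K\zeta}2-\frac1{2K\zeta}<0,\qquad\phi_{xv}=\zeta>0,$$

the coefficient $d_p$ of $e_p^2$ in (12) is negative. By (22), the coefficient $z=\sum_mz_m\delta^m$ of $e_p^2$ in $Z$ solves $\beta z'+2\lambda z=2Kd_p\delta$. Equivalently,

$$K\delta(\delta+r)z'+4\lambda(\delta+\zeta)z=4Kd_p\,\delta(\delta+\zeta).$$

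Matching coefficients gives $z_0=0$ and

$$z_1=\frac{4Kd_p\zeta}{Kr+4\lambda\zeta},\qquad z_2=\frac{4K^2d_p(r-\zeta)}{(Kr+4\lambda\zeta)(2Kr+4\lambda\zeta)}\ne0,$$

$$z_m=-\frac{K(m-1)+4\lambda}{Krm+4\lambda\zeta}\,z_{m-1},\qquad m\ge3.$$

The radius of convergence of $z$ is therefore exactly $r$. By (21), $r$ takes infinitely many values on every interval of $\zeta$. Series with distinct finite radii of convergence are linearly independent, which is the required contradiction. ∎

## VIII. Examples

### A. The agents simulated in [1]

Let $g(x)=2+\cos2x$ and $f(x)=\theta_1x+\theta_2x^2$, with $\theta_2\ne0$. At $y=m\pi$, $\phi_{xv}=0$ and $\phi_{xx}=-f''/3-4f/9$, so (13) fails for large integers $m$. Identity (14) would make $Pg^2$ constant. Then (4) would make $A^0=f'-fg'/g$ bounded, which is false. Under Assumptions 1 and 2, these agents therefore need all their extended neighbors, on every graph and for every choice of costs.

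### B. A symmetric vehicle with quadratic cost

Step 1 of the proof of Theorem 3 shows that a symmetric scalar agent with quadratic cost is linear. This fails for $n=3$. Let $x=(\theta,p)\in\mathbb R\times\mathbb R^2$ and $\omega(\theta)\triangleq(\cos\theta,\sin\theta)^T$, and consider

$$\dot\theta=u^{(1)},\qquad\dot p=\omega(\theta)-\omega'(\theta)u^{(1)}+u^{(2)},\qquad Q(e)=\|e\|^2,\qquad R=I_3,\tag{23}$$

where $u^{(2)}\in\mathbb R^2$. This describes an omnidirectional vehicle that drifts along its heading and is tracked at a point behind its center $p+\omega(\theta)$.

For $y=(\bar\theta,\bar p)$, let $\vartheta\triangleq\theta-\bar\theta$, $\sigma\triangleq\omega(\theta)-\omega(\bar\theta)$, and $\delta\triangleq p-\bar p+\sigma$. With one neighbor, $\dot\vartheta=\mu^{(1)}$ and $\dot\delta=\sigma+\mu^{(2)}$. Moreover,

$$Q=\psi(\vartheta)^2+\|\delta\|^2-2\delta^T\sigma,\qquad\psi(\vartheta)\triangleq\operatorname{sgn}(\vartheta)\sqrt{\vartheta^2+2-2\cos\vartheta},$$

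and $\psi$ is analytic. Substitution shows that (3) is solved globally by

$$U=\|\delta\|^2+2\int_0^\vartheta\psi(s)\,ds,\qquad\mu^\circ=-\big(\psi(\vartheta),\delta\big).\tag{24}$$

The input vector fields translate $(\theta,\,p+\omega(\theta))$, so $\Xi=0$. Hence the null set in Theorem 2 cannot be removed, even for quadratic costs and bounded $f$, $g$, and $g^{-1}$.

### C. Global equilibria in closed form

The last result does not use Assumption 2.

**Theorem 4.** Let Assumption 1 hold, let the graph be acyclic, and let the leader trajectory be bounded. Suppose that each agent is either linear with quadratic cost, or has one neighbor and is of the form (15) or (23). Then the policies $\mu_i^\circ$ drive all errors to zero from every initial state and form a feedback-Nash equilibrium with value functions $U_i$. No agent can lower its cost by any control whose trajectory exists for all $t\ge0$.

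*Proof:* In each case, $U$ is defined globally, $\Xi=0$, and $D=0$. Order the agents so that each comes after its neighbors. Assume inductively that the states and velocities of the neighbors of $i$ are bounded, as they are for the leader. They do not depend on $\mu_i$.

Under $\mu^\circ$, (6) gives $\dot U\le-Q(e_i)$. For a linear agent and for (23), this bounds $e_i$. For an exponential agent, use the normalization in (21). Since $\dot\delta=-\beta$, the quantity $|\delta|$ is nonincreasing, so $\xi$ is bounded above. Whenever $\xi\le\zeta/2$,

$$\dot\xi\ge\dot\zeta+\frac1{4K\xi},$$

so $\xi$ is also bounded away from zero.

In all cases, $x_i$ and $\dot x_i$ are bounded, which completes the induction. On the resulting compact set, $U$ is at most a constant multiple of $Q(e_i)$. Hence $U\to0$ and $e_i\to0$, and (10) gives $J_i=U(x(0),y(0))$.

Any other control with finite cost satisfies $\liminf_{t\to\infty}\|e_i\|=0$. By (10), its cost is at least $U(x(0),y(0))$. ∎

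## IX. Concluding Remarks

For analytic, fully actuated agents and smooth stabilizing equilibria with a stationary leader, the dependence on all extended neighbors asserted in [1] holds for nonlinear agents with almost all weights and fails for linear agents. For an agent with one neighbor, the exceptions are characterized by a symmetry, and in the scalar case they are listed explicitly.

Three cases are not settled here. The exceptional weights are not determined for an agent that has a nonconstant input matrix, has several neighbors, and lies on a cycle, although such an agent must satisfy (13) or (14). The exceptional agents are not listed for $n\ge2$. Underactuated agents, such as the kinematic wheels in [1], are not treated.
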